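# The Price of Going On-Policy: An Exact Label Threshold for DPO-Type Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Preference Optimization (DPO) has been described as the offline version of an on-policy loss, PRA-P, in which the policy being trained also generates the compared responses. PRA-P is minimized by the KL-regularized optimal policy, but it is written in terms of exact preference probabilities, whereas annotators return binary labels. We ask how many labels per pair an on-policy loss needs if its gradient flow is to find the optimal policy. For Bradley–Terry preferences and KL coefficient $1/\tau$, the answer among all smooth losses of the DPO margin is exactly $\max\{2,\lceil2\tau\rceil\}$. With this many labels, an explicit loss is convex in the policy, and its gradient flow converges from every initialization. With fewer, every loss has an instance with at most three responses and an initialization from which the flow never comes within total variation $0.33$ of the optimum. At KL coefficient $0.1$, twenty labels suffice and nineteen do not. We also study how the threshold depends on the reward range, the sampler and the number of responses drawn.

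## 1 Introduction

Reinforcement Learning from Human Feedback (RLHF) aims at the policy $\bar\pi^\tau\propto\pi_{\rm ref}\,e^{\tau r}$, which maximizes the reward $r$ under a KL penalty with coefficient $1/\tau$. DPO [1] fits this policy to a fixed set of comparisons. Su et al. [2] relate DPO to reinforcement learning through their UDRRA framework. There DPO is the offline counterpart of the PRA-P loss, which draws both responses from the current policy. They show that PRA-P is minimized at $\bar\pi^\tau$, and their smoothness analysis differentiates through the sampling distribution.

Two gaps separate these results from a guarantee for training. First, PRA-P contains the entropy of the true preference probability. Offline this term is a constant, but on-policy it has a gradient, and no fixed number of labels estimates it without bias. Second, smoothness leads only to a small gradient, which need not mean that the policy is near $\bar\pi^\tau$. This suggests three questions:

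- Which on-policy losses have $\bar\pi^\tau$ as their only stationary point?
- How many labels per pair does such a loss need?
- Which parts of the training setup change this number?

One might expect the second answer to be two, since two independent labels give an unbiased estimate of a squared error. Two labels do put the global minimum in the right place. Reaching it is harder, because an on-policy loss can be lowered by no longer sampling the pairs that it fits badly. To prevent this, the loss must grow exponentially in the margin. But the expectation of a function of $k$ labels is a polynomial of degree $k$ in the preference probability, and the degree limits the rate that can be sustained.

Our contributions are as follows.

- We characterize the on-policy losses without spurious stationary points (Theorem 3.1), and construct one that is convex in the policy and uses $\max\{2,\lceil2\tau\rceil\}$ labels (Theorem 3.2).
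- We prove that no loss with fewer labels works, even approximately (Theorem 4.1). The lower bound assumes nothing about the sign, growth, convexity or minimizers of the loss.
- We extend the analysis to bounded rewards, mixture samplers and groups of responses (Section 5).

## 2 Preliminary

### 2.1 Problem Setup

As in [2], policies are tabular softmax policies. Prompts then decouple, so we fix one. An *instance* consists of responses $1,\dots,K$ with $K\ge2$, a full-support policy $\pi_{\rm ref}$, and rewards $r\in\mathbb R^K$. Put

$$\pi_i=\pi_\theta(i)\propto\pi_{\rm ref}(i)e^{\theta_i},\qquad h_{ij}=\log\frac{\pi_\theta(i)\pi_{\rm ref}(j)}{\pi_\theta(j)\pi_{\rm ref}(i)}=\theta_i-\theta_j .$$

We call $h_{ij}$ the *margin*. The *target* $\bar\pi^\tau$ is the policy with $h_{ij}=\tau(r_i-r_j)$ for all $i,j$. A *label* for $(i,j)$ is a Bernoulli variable with mean $p_{ij}=\sigma(r_i-r_j)$, where $\sigma$ is the sigmoid function.

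**Definition 2.1.** A *$k$-label loss* is a function $f:\mathbb R\times\{0,1\}^k\to\mathbb R$ that is $C^2$ in its first argument. It may depend on $\tau$ but not on the instance. Its objective is $\mathcal L(\theta)=\mathbb E f(h_{ij},z)$, where $i,j\sim\pi_\theta$ are independent and $z$ consists of $k$ independent labels for $(i,j)$.

Symmetrizing and subtracting a constant gives

$$\mathcal L(\theta)=\sum_{i,j}\pi_i\pi_j\,\ell(h_{ij},p_{ij}),\qquad \ell(h,p)=\ell(-h,1-p),\qquad \ell(0,\tfrac12)=0. \tag{1}$$

The *profile* $\ell$ is a polynomial of degree at most $k$ in $p$ with coefficients that are $C^2$ in $h$. Every such profile comes from a $k$-label loss, because $\mathbb E[z_1\cdots z_m]=p^m$. If we keep (1) and smoothness in $h$ but drop the polynomial requirement, we speak of a *margin loss*. We write $\ell_\Delta(h)=\ell(h,\sigma(\Delta))$.

Training is modeled by the gradient flow $\dot\theta=-\nabla\mathcal L(\theta)$, where the gradient includes the dependence of the sampler on $\theta$.

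**Definition 2.2.** A margin loss is

- *consistent* if on every instance $\bar\pi^\tau$ is the unique minimizer among full-support policies;
- *benign* if it is consistent and no other full-support policy is stationary on any instance;
- *$\varepsilon$-reliable* if on every instance with $K\le3$, and from every initialization, the flow satisfies $\mathrm{TV}(\pi_\theta,\bar\pi^\tau)\le\varepsilon$ at some time.

### 2.2 Related Works

**DPO.** DPO [1] applies the logistic loss to $h_{ij}/\tau$, with one label and a fixed sampler. Online DPO refreshes the sampler but does not differentiate through it [3, 4]. Neither is an objective of the form (1).

**PRA-P and RDA-P.** These two losses of [2] are consistent margin losses, with profiles

$$\ell_\Delta(h)=\mathrm{KL}\big(\mathrm{Ber}(\sigma(\Delta))\,\|\,\mathrm{Ber}(\sigma(h/\tau))\big)\qquad\text{and}\qquad\ell_\Delta(h)=(h/\tau-\Delta)^2 .$$

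Up to a constant factor, RDA-P is also the on-policy AGRO loss of Tang et al. [5], who train with its full gradient.

**SAIL.** Ding et al. [6] differentiate the DPO loss through the sampler. Wu et al. [7] show that the favorable curvature of this objective is only local. They add a reverse-KL regularizer and prove a Polyak–Łojasiewicz inequality for the modified objective on a bounded parameter set. Our positive result holds on the whole simplex, and its minimizer is $\bar\pi^\tau$ itself.

Appendix A discusses further work.

## 3 The Landscape of On-Policy Losses

### 3.1 A Criterion for Benign Losses

**Theorem 3.1.** A margin loss is consistent if and only if every $\ell_\Delta$ vanishes at $\tau\Delta$ and is positive elsewhere. For a consistent margin loss, the following are equivalent.

1. The loss is benign.
2. For all $\Delta$ and all $h\le\tau\Delta$,
$$\ell_\Delta'(h)+\ell_\Delta(h)\le0. \tag{2}$$
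3. The flow converges to $\bar\pi^\tau$ on every instance, from every initialization.
4. The flow started at $\pi_{\rm ref}$ converges to $\bar\pi^\tau$ on every instance with $K\le3$.

The proof is in Appendix B.1. Condition (2) has a simple meaning. A rare response with margin $h$ is sampled with probability proportional to $e^h$, so it contributes a multiple of $e^h\ell_\Delta(h)$ to the objective. This contribution must not fall when the response is pushed further below its target.

Condition (2) forces exponential growth as $h\to-\infty$. Hence, for every $\tau$, both PRA-P and RDA-P fail on some instance when started at $\pi_{\rm ref}$. For example, take PRA-P with $\tau=10$, two responses, $r_1-r_2=1$ and $\pi_{\rm ref}(1)=1/3$. By (6) below, the initial derivative in $h_{12}$ is a positive multiple of $-0.023+0.037$. The better response therefore never rises above probability $1/3$, although its target probability exceeds $0.9999$.

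### 3.2 The Two-Jury Loss

Split the $k$ labels into two juries of sizes $k_1,k_2\ge1$. Give a jury of size $m$ the score

$$J_m(h,z)=e^{mh/(2\tau)}\prod_{t=1}^m(1-z_t)-e^{-mh/(2\tau)}\prod_{t=1}^m z_t ,$$

which is zero unless the jury is unanimous. The *two-jury loss* is the product of the two scores. By independence, its profile is

$$\ell_\Delta(h)=4\big(p(1-p)\big)^{k/2}\sinh\frac{k_1(h-\tau\Delta)}{2\tau}\,\sinh\frac{k_2(h-\tau\Delta)}{2\tau},\qquad p=\sigma(\Delta). \tag{3}$$

**Theorem 3.2.** If $k_1+k_2\ge2\tau$, the two-jury loss is benign. On every instance, $\sqrt{\mathcal L}$ and $\mathcal L$ are convex functions of the policy, and the flow converges to $\bar\pi^\tau$ exponentially fast from every initialization.

The proof is in Appendix B.2. The rate depends on the instance and the initialization. When $\tau$ is an integer and $k_1=k_2=\tau$, convexity can be read off directly. With $w=\pi_\theta/\pi_{\rm ref}$,

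$$\mathcal L=\sum_{i,j}\pi_{\rm ref}(i)\pi_{\rm ref}(j)\big(p_{ji}^{\tau}w_i-p_{ij}^{\tau}w_j\big)^2 .$$

## 4 Label Threshold Analysis

Our main result shows that the two-jury loss uses as few labels as possible, under each of several notions of success.

**Theorem 4.1.** Let $\tau>0$, $k\ge1$ and $0<\varepsilon<1/3$. The following are equivalent.

- (a) $k\ge\max\{2,2\tau\}$.
- (b) Some $k$-label loss is benign and convex in the policy.
- (c) Some $k$-label loss is benign.
- (d) For some consistent $k$-label loss, the flow started at $\pi_{\rm ref}$ converges to $\bar\pi^\tau$ on every instance.
- (e) Some $k$-label loss is $\varepsilon$-reliable.

Theorem 3.2 gives (a)⇒(b), and (b)⇒(c) is immediate. Theorem 3.1 gives (c)⇔(d) and (c)⇒(e). The implication (e)⇒(a) is proved in Appendix C.2. It uses the following bound on how asymmetric a polynomial can be.

**Lemma 4.2.** Let $X$ have density $1/(\pi\sqrt{u(1-u)})$ on $(0,1)$, and put $W=-\log X$. For every $x>0$ and every nonzero polynomial $Q$ of degree at most $k$,

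$$\Big|\,\mathbb E\log|Q(\sigma(-x-W))|-\mathbb E\log|Q(\sigma(x+W))|\,\Big|\le k(x+\log4).$$

The proof is in Appendix C.1. For benign losses, the lemma explains the threshold at once. Fix $D>0$ and let $Q=\ell(\tau D,\cdot)$. For $\Delta>D$, symmetry and (2) give

$$Q(\sigma(-\Delta))=\ell_\Delta(-\tau D)\ge e^{2\tau D}\ell_\Delta(\tau D)=e^{2\tau D}Q(\sigma(\Delta))>0. \tag{4}$$

Thus $2\tau D\le k(D+\log4)$, and letting $D\to\infty$ yields $k\ge2\tau$.

A loss that is only $\varepsilon$-reliable may be biased, and its profile might be negative, in which case this argument breaks down. Most of Appendix C.2 is spent showing that three-response instances rule out negative values.

The profile (3) is consistent for every $\tau$ already at $k=2$. All labels beyond the second therefore serve to make the minimum reachable.

## 5 Influence of the Components on the Threshold

### 5.1 Q1: The Influence of the Reward Range

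The lower bound above uses large reward gaps. Let $k^*(\tau,B)$ be the least $k$ for which some $k$-label loss is benign on all instances with $\max_{i,j}|r_i-r_j|\le B$.

**Theorem 5.1.** For all $\tau,B>0$,

$$\max\Big\{0.9\,\tau\tanh\frac B2,\ \ 2\tau\,\frac{B-1}{B+1}\Big\}\le k^*(\tau,B)\le\max\Big\{2,\ \Big\lfloor2\tau\tanh\frac B2\Big\rfloor+1\Big\}.$$

The proof is in Appendix D.1. In particular $k^*(\tau,B)=\Theta(1+\tau\min\{B,1\})$, so the linear cost in $\tau$ persists for bounded rewards. For $\tau=10$ and $B=4$, the threshold lies between $12$ and $20$.

### 5.2 Q2: The Influence of the Sampler

Geometric mixtures, as used in [3], interpolate between offline and on-policy sampling.

**Corollary 5.2.** Suppose both responses are drawn from the distribution proportional to $\pi_\theta^{\lambda}\pi_{\rm ref}^{1-\lambda}$, where $0<\lambda\le1$. A benign $k$-label loss exists if and only if $k\ge\max\{2,2\lambda\tau\}$.

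Indeed, this sampler is $\pi_{\lambda\theta}$. In the variable $\lambda\theta$, the problem is that of Theorem 4.1 with $\lambda\tau$ in place of $\tau$. At $\lambda=0$, DPO succeeds with one label. A budget of $k\ge2$ labels allows exactly the mixing weights $\lambda\le k/(2\tau)$.

### 5.3 Q3: The Influence of the Group Size

A *group loss* draws $n$ independent responses from $\pi_\theta$ and observes their margins. It requests at most $k$ pairwise labels in total, possibly adaptively, and returns a value. We assume that its expected value given the responses is $C^1$ in the margins. Benignity is defined as before.

**Theorem 5.3.** If a group loss is benign and its objective vanishes at $\bar\pi^\tau$ on every instance, then $k\ge2\tau$, whatever the value of $n$.

The proof is in Appendix D.2. The vanishing condition holds for losses that measure a discrepancy, such as PRA-P and RDA-P. For such losses, extra responses cannot replace labels.

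## 6 Conclusion

An on-policy loss of the DPO margin can be made reliably trainable with $\max\{2,\lceil2\tau\rceil\}$ labels per pair, and with no fewer. At this threshold it can already be made convex in the policy.

The result concerns exact gradients, tabular policies and a fixed label budget. It is not a sample complexity bound for RLHF: freezing the sampler, or undoing it with importance weights, leaves the class (1). We make no claim about the variance of the two-jury loss, whose unanimous verdicts can be rare. The exact constant in Theorem 5.1 remains open, as does the question of whether Theorem 5.3 needs its vanishing condition.

## Appendix Contents

- Appendix A: Related Work.
- Appendix B: Proof in Section 3.
- Appendix C: Proof in Section 4.
- Appendix D: Proof in Section 5.

## A Related Work

**Iterative preference optimization.** The papers [3, 4, 8, 9] study fixed points, convergence and collapse when the sampler is held fixed within each update. We follow [2, 5, 6] in treating the on-policy expectation itself as the objective.

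**Performative prediction.** The objective (1) is a performative risk in the sense of [10]. The closest result we know is due to Oesterheld et al. [11], who study single-observation scoring rules when a forecast influences its outcome. Exponentially steep rules make the bias of the optimal forecast arbitrarily small for two outcomes, and no proper rule does so for three. Steepness and a third alternative play similar roles here. Our question concerns the number of observations and the whole landscape.

**Losses with several observations.** The papers [12, 13] ask how many observations a loss needs to have the correct minimizer, using the fact that its expectation is a polynomial. In our setting two labels settle that question, while trainability needs $2\tau$. We know of no earlier threshold of this second kind.

**Techniques.** Multiplying two independent residuals is the double-sampling device of [14]. The residual $p_{ji}^\tau w_i-p_{ij}^\tau w_j$ is a tempered form of the detailed-balance relation behind Rank Centrality [15]. Lemma 4.2 is a variant of the classical potential-theoretic bound for Zolotarev's problem [16], and we include a proof of the form we need.

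## B Proof in Section 3

Put $\psi_\Delta=\ell_\Delta+\ell_\Delta'$. Differentiating (1) and using its symmetry gives

$$\partial_{\theta_i}\mathcal L=2\pi_i\Big(\sum_j\pi_j\,\psi_{r_i-r_j}(h_{ij})-\mathcal L\Big). \tag{5}$$

Since $\mathcal L$ is invariant under a common shift of the $\theta_i$, the flow conserves $\sum_i\theta_i$.

For two responses, write $h=h_{12}$, $\Delta=r_1-r_2$ and $a=\pi_1$. The objective is a function $\Phi(h)$, with

$$\Phi=2a(1-a)\,\ell_\Delta(h),\qquad \Phi'=2a(1-a)\big[\ell_\Delta'(h)+(1-2a)\ell_\Delta(h)\big], \tag{6}$$

and the flow is $\dot h=-2\Phi'(h)$. For given $h$ and $\Delta$, the choice of $\pi_{\rm ref}$ can make $a$ any number in $(0,1)$.

### B.1 Proof of Theorem 3.1

**Consistency.** If the loss is consistent, then $\Phi'(\tau\Delta)=0$ for every $a$. By (6), $\ell_\Delta(\tau\Delta)=\ell'_\Delta(\tau\Delta)=0$. Uniqueness of the minimizer then makes $\ell_\Delta$ positive elsewhere. The converse follows from (1).

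**1⇒2.** On $h<\tau\Delta$, the derivative $\Phi'$ has no zero and $\Phi>0=\Phi(\tau\Delta)$. Hence $\Phi'<0$ there. Let $a\to0$ in (6).

**2⇒1 and 2⇒3.** Put $d_i=\theta_i-\tau r_i$. If $i$ minimizes $d_i$, then $h_{ij}\le\tau(r_i-r_j)$ for all $j$. By (2) and (5),

$$\partial_{\theta_i}\mathcal L\le-2\pi_i\mathcal L .$$

The right side is negative away from the target, so the loss is benign. The same inequality shows that $\min_i d_i$ is nondecreasing along the flow. As $\sum_i d_i$ is conserved, the trajectory is bounded. Every limit point of a bounded gradient trajectory is stationary, so the policy converges to $\bar\pi^\tau$.

**3⇒4** is immediate.

**4⇒2.** Suppose that $\psi_\Delta(h_0)>0$ for some $h_0<\tau\Delta$. Choose $\eta>0$ such that $h_0+2\eta<\tau\Delta$ and $\psi_\Delta>0$ on $[h_0,h_0+2\eta]$. Take

$$r=(0,\ 2h_0/\tau,\ \Delta),\qquad\pi_{\rm ref}\propto(1,b,b'),\qquad 0<b'\le b .$$

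The flow from $\theta=0$ stays in the plane $\sum_i\theta_i=0$, where $h_{31}=(3\theta_3+h_{21})/2$. In this plane let

$$\Omega=\{|h_{21}-2h_0|\le\eta,\ \theta_3\le\eta\}.$$

On $\Omega$ we have $h_{31}\le h_0+2\eta<\tau\Delta$. It is therefore enough to trap the flow in $\Omega$.

The face $\theta_3=\eta$ is compact, and on it $h_{31}\in[h_0+\eta,h_0+2\eta]$. As $b\to0$, we have $\pi_1\to1$ and $\mathcal L\to0$ on this face, uniformly in $b'\le b$. By (5), we can fix $b$ so that $\dot\theta_3<0$ on the face for all $b'\in(0,b]$.

On $\Omega$, the probabilities $\pi_1$ and $\pi_2$ are bounded below uniformly in $b'$. By consistency there is $\nu>0$, independent of $b'$, such that $\mathcal L\ge\nu$ on the two faces $|h_{21}-2h_0|=\eta$.

At $b'=0$, the equations reduce to a two-response flow with $\theta_3\equiv0$. By statement 4, this flow at some finite time lies in the interior of $\Omega$ and has $\mathcal L<\nu$. By continuous dependence on parameters, the same holds for small $b'>0$. From then on the flow can cross none of the three faces, which contradicts statement 4. ∎

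### B.2 Proof of Theorem 3.2

Put $\alpha_m=k_m/(2\tau)$ for $m=1,2$, so that $\alpha_1+\alpha_2\ge1$. Let $t=h-\tau\Delta$ and $A_m=\alpha_m\coth(\alpha_mt)$.

**Benignity.** The profile (3) vanishes at $t=0$ and is positive elsewhere. For $t<0$,

$$\ell_\Delta'/\ell_\Delta=A_1+A_2<-(\alpha_1+\alpha_2)\le-1 .$$

So Theorem 3.1 applies.

**Convexity.** Let $\phi(t)=\sqrt{\sinh(\alpha_1t)\sinh(\alpha_2t)}$. For $t\ne0$ we have $\phi'/\phi=(A_1+A_2)/2$ and $A_m'=\alpha_m^2-A_m^2$. Therefore

$$\frac{\phi''}{\phi}=\frac{\alpha_1^2+\alpha_2^2}{2}-\frac{(A_1-A_2)^2}{4}.$$

For $y>0$, the derivative of $y\coth y$ is $(\sinh y\cosh y-y)/\sinh^2y$. It lies in $[0,1]$, because $\sinh y\cosh y-\sinh^2y=(1-e^{-2y})/2\le y$. Hence $|A_1-A_2|\le|\alpha_1-\alpha_2|$, and

$$\phi''/\phi\ge(\alpha_1+\alpha_2)^2/4\ge1/4 .$$

Define $u(v)=\sqrt v\,\phi(\log v)$ for $v>0$. For $v\ne1$,

$$u''(v)=v^{-3/2}\,(\phi''-\phi/4)(\log v)\ge0 .$$

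Also $u(1)=0$, and the left and right derivatives at $1$ are $-\sqrt{\alpha_1\alpha_2}$ and $\sqrt{\alpha_1\alpha_2}$. Thus $u$ is convex, and $u(v)\ge\sqrt{\alpha_1\alpha_2}\,|v-1|$.

Put $x_i=\pi_i/\bar\pi^\tau_i$, so that $h_{ij}-\tau(r_i-r_j)=\log(x_i/x_j)$. Then

$$\mathcal L=\sum_{i,j}4(p_{ij}p_{ji})^{k/2}\,\bar\pi_i^\tau\bar\pi_j^\tau\,\big(x_j\,u(x_i/x_j)\big)^2 .$$

Each $x_ju(x_i/x_j)$ is the perspective of a nonnegative convex function, so it is nonnegative and convex. A weighted Euclidean norm of such functions is convex. Hence $\sqrt{\mathcal L}$ is convex, and so is $\mathcal L$.

**Rate.** The lower bound on $u$ gives

$$\mathcal L\ge8\alpha_1\alpha_2\min_{i,j}(p_{ij}p_{ji})^{k/2}\cdot\chi^2(\pi_\theta\|\bar\pi^\tau). \tag{7}$$

Convexity of $\sqrt{\mathcal L}$ gives

$$2\mathcal L\le\langle\nabla_\pi\mathcal L,\pi_\theta-\bar\pi^\tau\rangle=\sum_i(1-1/x_i)\,\partial_{\theta_i}\mathcal L .$$

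Each trajectory is bounded by Appendix B.1. Along it, (7) gives $\sum_i(1-1/x_i)^2\le C\mathcal L$ for some constant $C$. By Cauchy–Schwarz, $\|\nabla_\theta\mathcal L\|^2\ge4\mathcal L/C$. So $\mathcal L$ decays exponentially, and by (7) so does $\chi^2(\pi_\theta\|\bar\pi^\tau)$. ∎

## C Proof in Section 4

### C.1 Proof of Lemma 4.2

We use one classical fact [17]. The potential $U(\zeta)=\mathbb E\log|X-\zeta|$ is continuous on $\mathbb C$, harmonic off $[0,1]$, and equal to $-\log4$ on $[0,1]$.

Factor $(1+o)^kQ\big(o/(1+o)\big)=c\prod_{j=1}^d(o-\zeta_j)$, where $d\le k$. For $o=e^{-x}X$,

$$\frac{Q(\sigma(-x-W))}{Q(\sigma(x+W))}=o^{\,d-k}\prod_{j=1}^d\frac{o-\zeta_j}{1-o\zeta_j}.$$

Since $\mathbb E\log(1/o)=x+\log4$, it is enough to prove $|V|\le x+\log4$, where

$$V(\zeta)=\mathbb E\log|o-\zeta|-\mathbb E\log|1-o\zeta| .$$

This function satisfies $V(1/\zeta)=-V(\zeta)$. It is continuous on the Riemann sphere and harmonic off $[0,e^{-x}]\cup[e^x,\infty]$. On $[0,e^{-x}]$, the first expectation equals $-x-\log4$, and the second lies between $\mathbb E\log(1-X)=-\log4$ and $0$. Thus $|V|\le x+\log4$ on this interval, and by symmetry on the other. The maximum principle gives the bound everywhere. ∎

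For later use we record that

$$-\log4\le U(\zeta)-\log\max\{1,|\zeta|\}\le\log2 . \tag{8}$$

The upper bound is the triangle inequality. The lower bound follows from the minimum principle when $|\zeta|\le1$, and from $|X-\zeta|\ge|\zeta|(1-X)$ when $|\zeta|\ge1$.

### C.2 Proof of Theorem 4.1

It remains to prove (e)⇒(a). Fix an $\varepsilon$-reliable $k$-label loss. By *the ball* we mean the set of policies within total variation $\varepsilon$ of the target. If $K\le3$ and the target is uniform, the ball is a compact subset of the open simplex. Every trajectory enters it and $\mathcal L$ is nonincreasing along trajectories, so in this case $\mathcal L$ has a global minimizer in the ball. Constants below may depend on the loss, $\tau$ and $\varepsilon$.

**Step 1: monotonicity away from the target.** For $a\in(0,1-\varepsilon)$, choose $C_a>0$ with $\sigma(\sigma^{-1}(a)+C_a)>a+\varepsilon$. We claim that

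$$\ell_\Delta'(h)+(1-2a)\ell_\Delta(h)<0\qquad\text{whenever }h\le\tau\Delta-C_a. \tag{9}$$

Take the two-response instance with gap $\Delta$ in which $\pi_1=a$ at margin $h$. Its target has $\bar\pi^\tau_1>a+\varepsilon$. If (9) failed, then by (6) the scalar flow started at $h$ would never rise above $h$, and so would never enter the ball. This proves (9).

Apply (9) with $a=1/3$ and $a=2/3$, and put $C=\max\{C_{1/3},C_{2/3}\}$. On $h\le\tau\Delta-C$, the functions $e^{h/3}\ell_\Delta$, $e^{-h/3}\ell_\Delta$ and $\ell_\Delta$ are all strictly decreasing. With $A=\max_{p\in[0,1]}|\ell(0,p)|$, it follows that

$$e^{-(h'-h)/3}\,\ell_\Delta(h')\le\ell_\Delta(h)\le Ae^{-h/3}\qquad(0\le h\le h'\le\tau\Delta-C). \tag{10}$$

**Step 2: polynomial growth near the target.** For $h,T\ge0$ define

$$m(h)=\max\{|\ell_\Delta(h)|:\ h+C\le\tau\Delta\le h+C+1\},\qquad M(T)=1+\max_{0\le h\le T}m(h).$$

We show that $M$ grows at most polynomially. First, for each $R>0$ there is a constant $c_R$ such that

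$$|\ell_\Delta(h)|\le c_R\,m(h)\qquad(h\ge0,\ \tau\Delta\ge h-R). \tag{11}$$

To see this, regard $\ell(h,\cdot)$ as a polynomial of degree at most $k$ in

$$v=e^{h/\tau}(1-p)=\big(e^{-h/\tau}+e^{\Delta-h/\tau}\big)^{-1}.$$

The range in (11) has $0\le v\le e^{R/\tau}$. The range defining $m(h)$ is a subinterval of $[0,1]$ whose length is bounded below uniformly in $h\ge0$. Lagrange interpolation at $k+1$ equally spaced points of that subinterval gives (11).

Now let $T$ be large, and choose $\Delta$ attaining $m(T)$. Take $r=(\Delta/2,0,-\Delta/2)$, and choose $\pi_{\rm ref}$ so that the target is uniform. Let $\theta^\circ$ be a global minimizer in the ball, and consider the three points

$$\theta^\circ,\qquad\theta^-=\theta^\circ-(0,1,0),\qquad\theta^T=(T/2,0,-T/2).$$

At each of them, every margin is within a constant $R$ of its target value, with $R$ independent of $T$. Hence all probabilities are bounded below, and $h_{12},h_{23}\in[0,2T/3]$ for large $T$. Write $M_0=M(2T/3)$. By (11), at all three points

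$$\mathcal L=2\pi_1\pi_3\,\ell_\Delta(h_{13})+O(M_0). \tag{12}$$

Passing from $\theta^\circ$ to $\theta^-$ leaves $h_{13}$ unchanged and increases $\pi_1\pi_3$ by at least a positive constant. Since $\mathcal L(\theta^-)\ge\mathcal L(\theta^\circ)$, equation (12) gives $\ell_\Delta(h_{13}^\circ)\ge-O(M_0)$. Therefore

$$\mathcal L(\theta^T)\ge\mathcal L(\theta^\circ)\ge-O(M_0),$$

and (12) at $\theta^T$ gives $\ell_\Delta(T)\ge-O(M_0)$. By (10) we also have $\ell_\Delta(T)\le A$. Thus $m(T)=O(M(2T/3))$ for large $T$. Since $M$ is nondecreasing and at least $1$, there is a constant $C'$ with $M(T)\le C'M(2T/3)$ for all $T\ge0$. Iteration gives polynomial growth.

**Step 3: a plateau.** Apply (10) with $h'=\tau\Delta-C$. For large $\Delta$ and $\tau\Delta/3\le h\le2\tau\Delta/3$,

$$-e^{-(\tau\Delta/3-C)/3}M(\tau\Delta)\le\ell_\Delta(h)\le Ae^{-\tau\Delta/9}.$$

Both bounds tend to zero, the first by Step 2. Together with the monotonicity of $\ell_\Delta$, this shows that as $\Delta\to\infty$,

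$$\sup_{\tau\Delta/3\le h\le2\tau\Delta/3}|\ell_\Delta(h)|\to0,\qquad\inf_{h\le2\tau\Delta/3}\ell_\Delta(h)\to0. \tag{13}$$

**Step 4: the profile is nonnegative.** Suppose that $\ell_{\Delta_0}$ takes a negative value. Let $\Phi$ be the objective of the two-response instance with gap $\Delta_0$ and uniform target. Its minimum $-c<0$ is attained at a margin $h^\circ$ in the ball. Choose a compact interval $I$ whose interior contains the margins of all policies in the ball. By reliability, the endpoints of $I$ are not stationary, so $\Phi>-c$ at both.

Add a third response. Take $r=(\Delta_0,0,\Gamma)$, keep the reference odds of the first two responses, and set $\pi_{\rm ref}(3)/\pi_{\rm ref}(2)=e^{-\tau\Gamma/2}$. As $\Gamma\to\infty$, we have $\bar\pi^\tau_3\to1$. With $s=\pi_3$,

$$\mathcal L=(1-s)^2\Phi(h_{12})+2s\sum_{j=1}^2\pi_j\,\ell_{\Gamma-r_j}(h_{3j}).$$

Let $\Omega=\{h_{12}\in I,\ s\le1/2\}$. On $\Omega$ we have $h_{3j}=\tau\Gamma/2+\sigma^{-1}(s)+O(1)$ for $j=1,2$. By (13), the second term of $\mathcal L$ is at least $-o(1)$ uniformly on $\Omega$, and it tends to zero for each fixed $s$.

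On the boundary of $\Omega$ in parameter space, either $s=1/2$ or $h_{12}\in\partial I$. There

$$(1-s)^2\Phi(h_{12})\ge-c',\qquad\text{where }-c'=\min\{-c/4,\ \min\nolimits_{\partial I}\Phi\}>-c .$$

Fix $s_0\in(0,1/2)$ with $(1-s_0)^2c>c'$, and start the flow at $h_{12}=h^\circ$, $s=s_0$. For large $\Gamma$, the initial value of $\mathcal L$ is below its infimum on the boundary of $\Omega$. The flow therefore stays in $\Omega$, where its distance from the target is at least $\bar\pi^\tau_3-1/2>1/3$. This contradicts reliability. Hence $\ell\ge0$.

**Step 5: the degree bound.** Fix $a\in(0,1/2)$ and put $\gamma=1-2a$. By (9) and Step 4, $e^{\gamma h}\ell_\Delta(h)$ is nonnegative and strictly decreasing on $h\le\tau\Delta-C_a$. So it is positive on $h<\tau\Delta-C_a$.

If $k=1$, then $\ell(0,p)$ is affine, invariant under $p\mapsto1-p$, and zero at $1/2$. It vanishes identically, contradicting $\ell_\Delta(0)>0$ for large $\Delta$. Thus $k\ge2$.

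For large $D$, put $T=\tau D-C_a>0$ and $Q=\ell(T,\cdot)$. For every $\Delta>D$,

$$Q(\sigma(-\Delta))=\ell_\Delta(-T)\ge e^{2\gamma T}\ell_\Delta(T)=e^{2\gamma T}Q(\sigma(\Delta))>0 .$$

Take $\Delta=D+W$. Lemma 4.2 gives $2\gamma(\tau D-C_a)\le k(D+\log4)$. Letting $D\to\infty$ and then $a\to0$, we obtain $k\ge2\tau$. ∎

## D Proof in Section 5

### D.1 Proof of Theorem 5.1

The proofs of the consistency criterion and of 1⇔2 in Theorem 3.1 remain valid when all gaps are restricted to $[-B,B]$. For $\tanh(B/2)\le\rho\le1$, define

$$\tilde p=\frac12+\frac{2p-1}{2\rho},\qquad\xi(\Delta)=2\,\mathrm{artanh}\frac{\tanh(\Delta/2)}{\rho}.$$

The map $p\mapsto\tilde p$ is affine, and it sends $\sigma(\Delta)$ to $\sigma(\xi(\Delta))$.

**Lower bound.** Take $\rho=\tanh(B/2)$. Then $\xi$ is an odd increasing bijection from $(-B,B)$ to $\mathbb R$. For $0<D<B$, inequality (4) holds for all $\Delta\in(D,B)$. Apply Lemma 4.2 to $\ell(\tau D,\cdot)$ as a polynomial in $\tilde p$, with $x=\xi(D)$. This gives

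$$2\tau D\le k\big(\xi(D)+\log4\big).$$

If $\tanh(D/2)=3\rho/4$, then $D\ge3\rho/2$ and $\xi(D)=\log7$. Hence $k\ge3\tau\rho/\log28>0.9\,\tau\rho$.

The second bound is trivial for $B\le1$. For $B>1$, take $D=B-1$. Then

$$\xi(D)=\log\frac{\sinh(B-1/2)}{\sinh(1/2)}\le B-\frac12 ,$$

so $k\ge2\tau(B-1)/(B+1)$.

**Upper bound.** Let $k\ge2$ and $k>2\tau\tanh(B/2)$. Take $\rho=\min\{1,k/(2\tau)\}$, which exceeds $\tanh(B/2)$. Then $\xi$ is smooth on $[-B,B]$. With $y=\tanh(\Delta/2)$,

$$\xi'(\Delta)=\frac{1-y^2}{\rho\,(1-y^2/\rho^2)}\ge\frac1\rho .$$

Extend $\xi$ to an odd $C^2$ function on $\mathbb R$ with $\xi'\ge1/\rho$. Let $\ell^J$ be the polynomial profile of a two-jury loss with $k$ labels, and set

$$\ell(h,p)=\ell^J\big(\tau\xi(h/\tau),\tilde p\big).$$

This profile has degree at most $k$ in $p$ and satisfies (1). By (3), for $|\Delta|\le B$ the function $\ell_\Delta$ vanishes at $\tau\Delta$ and is positive elsewhere. For $h<\tau\Delta$,

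$$\ell_\Delta'/\ell_\Delta\le-\frac{k}{2\tau}\,\xi'(h/\tau)\le-\frac{k}{2\tau\rho}\le-1 .$$

So (2) holds. ∎

### D.2 Proof of Theorem 5.3

On two-response instances, the objective is a function $F(a,h,p)$ of $a=\pi_1$, $h=h_{12}$ and $p=p_{12}$. It is a polynomial of degree at most $n$ in $a$. Each label has mean $p$, $1-p$ or $1/2$, so it is also a polynomial of degree at most $k$ in $p$. Exchanging the two responses gives

$$F(a,h,p)=F(1-a,-h,1-p).$$

At $a=0$ all draws coincide, so $F(0,h,p)$ is a constant. This constant is zero, because $F(a,\tau\Delta,\sigma(\Delta))=0$ for all $a$. Hence

$$F(\sigma(s),h,p)=\frac{e^sP_{h,p}(e^s)}{(1+e^s)^n} \tag{14}$$

for a polynomial $P_{h,p}$ of degree less than $n$.

Fix $D,S>0$ and put $T=\tau D$. Let $W,W'$ be independent copies of the variable in Lemma 4.2, and let $p=\sigma(D+W)$. For $|h|\le T$, the margin is below its target. Consistency gives $F>0$ there, so we may define $G(s,h)=\log F(\sigma(s),h,p)$.

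On a fixed instance $s-h$ is constant. As in the proof of 1⇒2 in Theorem 3.1, benignity therefore gives $(\partial_s+\partial_h)G<0$. Integrating over the rectangle $[-2S-W',-S-W']\times[-T,T]$ yields

$$\int_{-T}^{T}\big[G(-S-W',h)-G(-2S-W',h)\big]dh\le\int_S^{2S}\big[G(-x-W',-T)-G(-x-W',T)\big]dx. \tag{15}$$

We take expectations over $W'$ and then over $W$. To justify Fubini's theorem, note that $F$ is bounded on the relevant range. Moreover, by factoring and (8), $\mathbb E\log|Q(\sigma(\pm(x+W)))|$ is within a constant of the logarithm of the coefficient norm of $Q$, uniformly over nonzero $Q$ of bounded degree and bounded $x$.

For the left integrand, use (14). The factor $e^s$ contributes $S$, and the denominator contributes at least $-n\log2$. By (8), each root $\zeta$ of $P_{h,p}$ contributes

$$\mathbb E\log|e^{-S}X-\zeta|-\mathbb E\log|e^{-2S}X-\zeta|\ge-\log8 .$$

So the left side of (15) has expectation at least $2T(S-n\log16)$.

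With $a=\sigma(-x-W')$, the right integrand equals

$$\log F(1-a,T,1-p)-\log F(a,T,p).$$

Apply Lemma 4.2 once in $p$ and once in $a$, passing through the positive quantity $F(1-a,T,p)$. The expectation of the integrand is at most $k(D+\log4)+n(2S+\log4)$. Dividing (15) by $S$, we get

$$2\tau D\Big(1-\frac{n\log16}{S}\Big)\le k(D+\log4)+n(2S+\log4).$$

Letting $D\to\infty$ and then $S\to\infty$ gives $k\ge2\tau$. ∎
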